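\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cH}{\mathcal H}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BR}{\mathbb R}
\newcommand{\BT}{\mathbb T}
\newcommand{\al}{\alpha}
\newcommand{\bal}{{\boldsymbol\alpha}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sparse deconvolution with multi-constraints regularizes every solution exactly when the zero set is flat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularization theorem of Daubechies, Defrise and De Mol, and its extension to several constraints by Khoramian, are stated for every solution in a Hilbert space. Their proofs need a solution of finite penalty. We determine when this restriction can be removed for deconvolution on $\BZ^d$ with $\ell^p$ multi-constraints whose smallest exponent is less than $2$. Suppose that the transfer function vanishes on finitely many disjoint smooth manifolds, to a constant finite order on each. Then the regularization theorem holds for all solutions in $\ell^2$ if and only if these manifolds are flat. If one of them is curved, the reconstructions of a generic solution are unbounded, even from exact data. The failure is caused by Kakeya sets. We show that it also occurs for out-of-focus blur and for Gaussian blur in two dimensions, with wavelet or total variation penalties.
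\end{abstract}

\section{Introduction}

Let $K$ be an injective bounded operator on a real Hilbert space $\cH$. A linear inverse problem asks for the solution $f_0$ of
$$Kf_0=h$$
when only a perturbed right-hand side $g$, with $\|g-h\|\le\eps$, is known. The minimizer of
$$\|Kf-g\|^2+\al\|f\|^2$$
tends to $f_0$ as $\al\to0$ and $\eps^2/\al\to0$, and it does so for every $f_0\in\cH$. This property is what makes Tikhonov's method a {\it regularization}.

Daubechies, Defrise and De Mol \cite{DDD} replaced $\|f\|^2$ by a weighted $\ell^p$ penalty in an orthonormal basis $(\varphi_\ga)_{\ga\in\Gamma}$. Khoramian \cite{Kh} allowed several such penalties:
\begin{equation*}
\Phi_{\bal;g}(f)=\|Kf-g\|^2+\al_1R_1(f)+\dots+\al_nR_n(f), \tag{$*$}
\end{equation*}
where $\bal=(\al_1,\dots,\al_n)$ has positive entries and
$$R_i(f)=\sum_{\ga\in\Gamma_i}w_{i,\ga}|\langle f,\varphi_\ga\rangle|^{p_i},\qquad 1\le p_i\le2,\quad w_{i,\ga}\ge c>0 .$$
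In the terminology of \cite{Kh}, these are {\it multi-constraints} if every $\Gamma_i$ equals $\Gamma$, and {\it mixed multi-constraints} if the $\Gamma_i$ partition $\Gamma$. In both cases the minimizer $f^*_{\bal;g}$ is the norm limit of a thresholding iteration. We write $R=R_1+\dots+R_n$.

The regularization theorems \cite[Theorem 4.1]{DDD} and \cite[Theorem 2.20]{Kh} state that
\begin{equation}\label{reg}
\lim_{\eps\to0}\ \sup_{\|g-Kf_0\|\le\eps}\|f^*_{\bal(\eps);g}-f_0\|=0
\end{equation}
for any $f_0\in\cH$, provided that $\al_i\to0$, $\eps^2/\al_i\to0$ and $\al_i/\al_j\to1$. Both proofs start from $\Phi_{\bal;g}(f^*_{\bal;g})\le\Phi_{\bal;g}(f_0)$, which says nothing unless $R(f_0)<\infty$. For an $\ell^p$ penalty with $p<2$ in infinite dimensions, such $f_0$ form a meagre set. For the wavelet penalty of $B^1_{1,1}$, used for deblurring in \cite{DT}, they do not include the indicator function of a disc.

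The case $R(f_0)=\infty$ is known as {\it oversmoothing}. For quadratic penalties its study goes back to Natterer \cite{Na}. For sparsity penalties the closest results are the following.
\begin{itemize}
\item Gerth and Hofmann \cite{GH} treat the $\ell^1$ penalty for diagonal operators.
\item Miller and Hohage \cite{MH1,MH2} obtain rates for weighted $\ell^1$ and Besov penalties when $\|Kf\|$ is comparable to a weighted sequence norm or to a Besov norm of negative order.
\item Chen, Hofmann and Yousept \cite{CHY} and Plato and Hofmann \cite{PH} work in scales of Banach spaces and of sequence spaces.
\end{itemize}
These results tie the operator to the scale of spaces that contains the penalty. There is no such tie for a convolution whose transfer function has zeros or decays exponentially. We know of no earlier result that decides \eqref{reg} for such operators and sparsity penalties.

In this paper we decide it for convolutions $Kf=k*f$ on $\ell^2(\BZ^d)$ with the multi-constraints
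\begin{equation}\label{pixel}
R_i(f)=\sum_{x\in\BZ^d}w_{i,x}|f(x)|^{p_i},\qquad c\le w_{i,x}\le C,\quad 1\le p_i\le 2,\quad p:=\min_ip_i<2 .
\end{equation}
We assume that the zero set $Z$ of the transfer function $\hat k$ is smooth, in the sense of Definition \ref{regular}. We call a parameter rule $\bal(\eps)$ {\it admissible} if, as $\eps\to0$,
$$\al_i(\eps)\to0,\qquad \eps^2/\al_i(\eps)=O(1),\qquad \al_i(\eps)/\al_j(\eps)=O(1)$$
for all $i,j$. This includes the rules of \cite{DDD,Kh}. Our main result, Theorem \ref{main}, says that for every admissible rule
$$\eqref{reg}\text{ holds for all }f_0\in\ell^2(\BZ^d)\quad\Longleftrightarrow\quad Z\text{ is flat}.$$
When $Z$ is not flat, the minimizers are unbounded for a residual set of solutions. With the penalty $\|f\|^2$, by contrast, the geometry of $Z$ plays no part.

For flat $Z$ we prove a maximum principle for the minimizers, uniform in the size of $\bal$, by an induction over sets of components of $Z$. We then compare the minimizer with the one belonging to a truncation of $f_0$. This second step follows the pattern of nonlinear Calder\'on--Zygmund theory \cite{Iw,CP}.

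For curved $Z$ we place wave packets on the tubes of a Kakeya set. This idea is Fefferman's \cite{Fe}, and Kenig and Tomas \cite{KT} used it for linear multipliers arising from differential operators. Our tubes, a variant of those in \cite{Ke}, overlap heavily in the middle and boundedly at both ends. The solution $f_0$ occupies only the short ends. The minimizer fills in the long middle, because the overlap makes this cheap in $\ell^p$.

Section 3 draws three consequences.
\begin{itemize}
\item With the constraints \eqref{pixel}, \eqref{reg} holds for all $f_0$ for every finite filter on $\BZ$ and for discrete motion blur. It fails for the five-point mean on $\BZ^2$. It also fails for out-of-focus blur on $\BR^2$ with wavelet or total variation penalties.
\item It fails for Gaussian blur of periodic images with wavelet or total variation penalties.
\item With mixed multi-constraints it can fail already on $\BZ$.
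\end{itemize}
So the hypothesis $R(f_0)<\infty$ cannot be left out of the theorems of \cite{DDD,Kh}. We do not classify singular zero sets, such as the crossing lines of the two-dimensional box filter, and we do not treat parameter rules that depend on $g$.

\section{Regularization of arbitrary solutions with multi-constraints}

Let $G$ be $\BZ^d$ or $\BR^d$ and $\cH=L^2(G)$. We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|=\|\cdot\|_2$, and $p'$ for the exponent conjugate to $p$. A {\it filter} is a real function $k$ on $G$, with finite absolute moments of all orders, whose transfer function $\hat k(\theta)=\int_Gk(x)e^{-i\theta\cdot x}dx$ is nonzero almost everywhere. We put
$$Kf=k*f,\qquad L=K^*K,\qquad \ell=|\hat k|^2,\qquad Z=\{\theta:\hat k(\theta)=0\}.$$
Thus $L$ has the smooth even symbol $\ell$. Throughout, $\al=\min_i\al_i$, and $\Lambda\ge1$ is a constant with $\al_i\le\Lambda\al$ for all $i$.

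\begin{definition}\label{regular}
A filter on $\BZ^d$ is {\it regular} if $Z$ is a disjoint union of closed connected smooth submanifolds $Z_1,\dots,Z_N$ of $\BT^d=\BR^d/2\pi\BZ^d$, and
$$|\hat k|\asymp\dist(\cdot,Z_j)^{m_j}\quad\text{near }Z_j$$
for some integers $m_j\ge1$. The set $Z$ is {\it flat} if the second fundamental form of every $Z_j$ vanishes. Equivalently, every $Z_j$ is a translate of a subtorus.
\end{definition}

The components may be points, and they may have different dimensions, directions and orders. By Sard's theorem, an even filter becomes regular after almost any change of the value $k(0)$.

\subsection{Weights adapted to a flat zero set}

In this subsection and the next, $k$ is a regular filter on $\BZ^d$ and $Z$ is flat and nonempty. Auxiliary sequences may be complex. We first separate the components of $Z$.

\begin{lemma}\label{split}
There are convolution operators $Q_j$, $L_j$ with smooth nonnegative symbols $q_j$, $\ell_j$ such that
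$$Q_1+\dots+Q_N=I,\qquad L_jQ_j=L,\qquad \ell_j\asymp\dist(\cdot,Z_j)^{2m_j}\ \text{ on }\BT^d.$$
\end{lemma}

\begin{proof}
Take a smooth partition of unity $(\chi_j)$ with $\chi_j=1$ near $Z_j$. Put $q_j=(\chi_j+\ell)/(1+N\ell)$ and $\ell_j=\ell/q_j$. The function $q_j$ vanishes only on the $Z_i$ with $i\ne j$, and near these sets $\ell_j=1+N\ell$.
\end{proof}

The next lemma gives each component a weight. Part B is a discrete Caccioppoli inequality.

\begin{lemma}\label{weights}
For each $j$ and each $\tau>0$ there are a positive sequence $\mu_j$ with sum $1$ and a convolution operator $P_j$ such that the following hold for all $v,v'\in\ell^2$, with constants independent of $\tau$.

A) $\mu_j(x+y)\le C(1+|y|)^{2d}\mu_j(x)$.

B) $\mu_j*\Re(\bar v\,L_jv)\ge-\tau\,\mu_j*|v|^2$.

C) For every $\eta>0$, $\ |v|\le\eta\tau^{-1}\|L_jv\|_\infty+C_\eta\,\mu_j*|v|$.

D) $|P_jv|\le C\mu_j*|v|$, $\ \tau\|v-P_jv\|^2\le C\langle L_jv,v\rangle$, and
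$$\big|\mu_j*(\overline{P_jv}\;L_jv')\big|\le C\tau\|v'\|_\infty\;\mu_j*|v| .$$
\end{lemma}

\begin{proof}
Write $m=m_j$. After multiplying all sequences by a character and changing variables by a matrix in $GL_d(\BZ)$, we may assume that $Z_j=\{\theta'=0\}$, where $\theta=(\theta',\theta'')$ and $\theta'\in[-\pi,\pi]^{d'}$. Then $\ell_j\asymp|\theta'|^{2m}$. Split $x=(x',x'')$ in the same way, and let $D^\ga$ denote forward differences in $x'$. Taylor's formula near $\theta'=0$ and a partition of unity give
\begin{equation}\label{factor}
L_j=\sum_{|\beta|=|\ga|=m}(D^\beta)^*M_{\beta\ga}D^\ga ,
\end{equation}
where the $M_{\beta\ga}$ are convolutions with smooth symbols, and so with rapidly decreasing kernels.

Let $r=\max(1,\tau^{-1/(2m)})$. For a constant $A\ge1$, to be fixed in the proof of B, put
$$W(x)=\Big(1+\frac{|x'|^2}{(Ar)^2}+\frac{|x''|^2}{A^2}\Big)^{-d/2},\qquad \mu_j=\frac{W^2}{\|W\|^2}.$$
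The quotient $W(x+y)/W(x)$ is at most $(1+|y|/A)^d$, and it is at most $(1+|y'|/r)^d$ if $y''=0$. This gives A. We also have, with $C$ independent of $A$ and $r$,
\begin{equation}\label{DW}
|D^\ga W^t|\le C(Ar)^{-|\ga|}W^t\qquad(t=-1,1,2;\ |\ga|\le2m).
\end{equation}
By translation invariance it suffices to check pointwise inequalities at the origin.

B) Let $u=Wv$ and $X^2=\langle L_ju,u\rangle+r^{-2m}\|u\|^2$. By Plancherel's theorem, $r^{|\ga|-m}\|D^\ga u\|\le CX$ for $|\ga|\le m$. The discrete Leibniz rule and \eqref{DW} therefore give
$$\|W^{\pm1}D^\ga(W^{\mp1}u)-D^\ga u\|\le CX/A\qquad(|\ga|=m).$$
Since $|W(x)/W(x-y)-1|\le C(1+|y|)^d/A$, Schur's test shows that $WM_{\beta\ga}W^{-1}-M_{\beta\ga}$ has norm at most $C/A$. By \eqref{factor},
\begin{align*}
\langle L_jv,W^2v\rangle&=\sum_{\beta,\ga}\big\langle(WM_{\beta\ga}W^{-1})\,WD^\ga(W^{-1}u),\;W^{-1}D^\beta(Wu)\big\rangle\\
&=\langle L_ju,u\rangle+O(X^2/A).
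\end{align*}
Fix $A$ so large that the error is at most $X^2$. The real part is then at least $-r^{-2m}\|u\|^2\ge-\tau\|Wv\|^2$.

C) Let $\chi$ be a smooth cutoff on $\BR^{d'}$, equal to $1$ for $|\theta'|\le1$ and to $0$ for $|\theta'|\ge2$. For $s\ge1$ let $P^s$ have the symbol $\chi(s\theta')$. The kernel of $D^\beta P^s$ is supported on $y''=0$ and is bounded there by
\begin{equation}\label{kernel}
C_\beta\, s^{-|\beta|-d'}(1+|y'|/s)^{-4d}.
\end{equation}
As $\mu_j(y',0)\ge cr^{-d'}(1+|y'|/r)^{-2d}$, it follows that $|P^sv|\le C(r/s)^{d'}\mu_j*|v|$ for $1\le s\le r$.

Next, $|\partial_{\theta'}^\ga\partial_{\theta''}^\beta(1/\ell_j)|\le C_{\beta\ga}|\theta'|^{-2m-|\ga|}$. Split $(1-\chi(s\theta'))/\ell_j$ smoothly into pieces on which $|\theta'|\asymp1/t$, where $t=s,s/2,\dots$ and $t\ge1$. Integration by parts bounds the kernel of such a piece by $Ct^{2m-d'}(1+|y'|/t+|y''|)^{-d-1}$. The $\ell^1$ norms of these kernels sum to at most $Cs^{2m}$. Hence
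$$|v|\le Cs^{2m}\|L_jv\|_\infty+C(r/s)^{d'}\mu_j*|v|\qquad(1\le s\le r).$$
Choose $\eta'\in(0,1)$ with $C\eta'^{\,2m}\le\eta$. If $\eta'r\ge1$, then $r^{2m}=1/\tau$ and we take $s=\eta'r$. Otherwise $r<1/\eta'$, and $|v|\le\mu_j(0)^{-1}\mu_j*|v|\le C_\eta\mu_j*|v|$.

D) Let $P_j=P^r$ if $\tau<1$, and $P_j=I$ if $\tau\ge1$. The first inequality follows as in C. The second holds because $\ell_j\ge c\tau$ on the support of the symbol of $I-P_j$. For the third, use \eqref{factor}, the Leibniz rule, \eqref{DW} and \eqref{kernel} to get
$$\|L_j(\mu_jP_jv)\|_1\le C\sum_{|\beta|\le2m}r^{|\beta|-2m}\|\mu_jD^\beta P_jv\|_1\le Cr^{-2m}\|\mu_jv\|_1 .$$
It remains to note that $\langle L_jv',\mu_jP_jv\rangle=\langle v',L_j(\mu_jP_jv)\rangle$ and $r^{-2m}\le\tau$.
\end{proof}

For $S\subseteq\{1,\dots,N\}$ let $\omega_S$ be the convolution of the $\mu_j$ with $j\in S$, all taken with the same $\tau$. Let $\omega_\emptyset$ be the unit mass at $0$. If $j\in S$, then B and the last inequality of D remain true with $\omega_S$ in place of $\mu_j$. By A and the rapid decrease of the kernel of $Q_j$,
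\begin{equation}\label{Qbound}
\omega_S*|Q_jv|^q\le C\,\omega_S*|v|^q\qquad(S\ne\emptyset;\ q=1,2;\ 1\le j\le N).
\end{equation}

\subsection{Uniform bounds for the minimizers}

Let the constraints be those of \eqref{pixel}. Constants may depend on $k$, $\Lambda$, the $p_i$ and the bounds on the weights, but not on $\al$. Put
$$\varphi_x(t)=\sum_i\al_iw_{i,x}|t|^{p_i},\qquad \varphi(t)=\al\sum_i|t|^{p_i}.$$
The function $\varphi(t)/t^2$ is nonincreasing for $t>0$. If $f=f^*_{\bal;g}$ and $\xi=K^*(g-Kf)$, then varying one coordinate shows that $2\xi(x)\in\partial\varphi_x(f(x))$. Consequently
\begin{equation}\label{EL}
\xi f\ge c\,\varphi(f),\qquad |\xi(x)|\le C\varphi(\la)/\la\quad\text{whenever }|f(x)|\le\la .
\end{equation}

\begin{proposition}\label{max}
{\bf (Maximum principle)} There is a constant $C_0$ such that $\|f^*_{\bal;Ku}\|_\infty\le C_0\|u\|_\infty$ for all $u\in\ell^2$ and all $\al>0$.
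\end{proposition}

\begin{proof}
Let $f=f^*_{\bal;Ku}$, $h=u-f$ and $\la=\|h\|_\infty$. We may assume that $\la>0$ and $\delta:=\|u\|_\infty/\la\le1$. We must bound $\delta$ from below.

Put $\sigma=\varphi(\la)/\la^2$. Since $|f|\le2\la$, \eqref{EL} gives $|\xi|\le C\sigma\la$ and $\xi f\ge c\sigma f^2$. From $h^2\le2f^2+2u^2$ and $f=u-h$ we obtain
$$h^2\le C\delta\la^2-C_1\sigma^{-1}\xi h .$$
Let $h_j=Q_jh$. Then $\xi=Lh=L_jh_j$ for every $j$, so $\xi h=\sum_j\Re(\bar h_jL_jh_j)$. Convolve the inequality with $\omega_S$. For $j\in S$ use Lemma \ref{weights}B and \eqref{Qbound}. For $j\notin S$ use the bound on $\xi$. The result is
$$\omega_S*h^2\le C\delta\la^2+C\frac\tau\sigma\,\omega_S*h^2+C\la\sum_{j\notin S}\omega_S*|h_j| .$$
Take $\tau$ to be a small constant multiple of $\sigma$, so that the middle term is absorbed on the left. For $j\notin S$, Lemma \ref{weights}C, \eqref{Qbound} and the Cauchy--Schwarz inequality give
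$$\omega_S*|h_j|\le C\eta\la+C_\eta\big(\omega_{S\cup\{j\}}*h^2\big)^{1/2}.$$
Hence the numbers $b_S=\la^{-2}\|\omega_S*h^2\|_\infty$ satisfy, for every $\eta>0$,
$$b_S\le C\delta+\sum_{j\notin S}\big(C\eta+C_\eta\,b_{S\cup\{j\}}^{1/2}\big).$$
The sum is empty for $S=\{1,\dots,N\}$. By downward induction on the size of $S$, each $b_S$ is bounded by a function of $\delta$ that depends only on the constants and tends to $0$ with $\delta$. Since $b_\emptyset=1$, the number $\delta$ is bounded below.
\end{proof}

The next estimate takes the place of the inequality $\Phi_{\bal;g}(f^*_{\bal;g})\le\Phi_{\bal;g}(f_0)$. It bounds the large values of the minimizer by the large values of $f_0$ alone.

\begin{proposition}\label{level}
There are constants $C$, $C_2$ such that, if $f_0\in\ell^2$, $\|g-Kf_0\|\le\eps$, $f=f^*_{\bal;g}$ and $0<\la\le1$, then
$$\sum_{|f(x)|>C_2\la}|f(x)|^p\le CE,\qquad\text{where}\quad E=\frac{\eps^2}{\al}+\sum_{i=1}^n\ \sum_{|f_0(x)|>\la}|f_0(x)|^{p_i}.$$
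\end{proposition}

\begin{proof}
Write $f_0=u+a$ with $a=f_0\,1_{\{|f_0|>\la\}}$. Let $f_u=f^*_{\bal;Ku}$ and $\xi_u=L(u-f_u)$. By Proposition \ref{max}, $|f_u|\le C_0\la$. Put
$$z=f-f_u-a,\qquad \Theta=(\xi-\xi_u)(f-f_u).$$
Then $\Theta\ge0$, because $\partial\varphi_x$ is monotone. Since $\xi-\xi_u=K^*(g-Kf_0-Kz)$,
$$\|\Theta\|_1+\tfrac12\|Kz\|^2\le\tfrac12\eps^2+\langle\xi-\xi_u,a\rangle .$$
Where $|f-f_u|\ge2|a|$, we have $|(\xi-\xi_u)a|\le\Theta/2$. At the other points $|a|>\la$, so $|f|$ and $|f_u|$ are at most $(C_0+2)|a|$, and \eqref{EL} gives $|(\xi-\xi_u)a|\le C\varphi(a)$. Therefore
\begin{equation}\label{energy}
\|\Theta\|_1+\|Kz\|^2\le C\al E .
\end{equation}

\paragraph{Case 1:} $p>1$. Where $|f|>2C_0\la$ we have $|f_u|\le|f|/2$, and so $\Theta\ge c\al|f|^p$. The claim follows from \eqref{energy}.

\paragraph{Case 2:} $p=1$. Now $\Theta$ may vanish where $f$ is large, and we need the weights again. As $\la\le1$, we have $|\xi_u|\le C\al$ and $\varphi_x(f_u)\le C\al\la$. By convexity,
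$$2\Theta+2\xi_u(z+a)=2\xi(f-f_u)\ge\varphi_x(f)-\varphi_x(f_u)\ge c\al|f|-C\al\la .$$
Since $|z|\le|f|+C_0\la+|a|$, this gives
\begin{equation}\label{zpoint}
|z|\le C(\la+|a|+\Theta/\al)+C_1\al^{-1}\xi_uz .
\end{equation}
Let $\tau=c_1\al/\la$, with a small constant $c_1$ chosen below. Put $z_j=Q_jz$ and $z'=z-\sum_jP_jz_j$. By Lemma \ref{weights}D,
$$\tau\|z'\|^2\le C\sum_j\langle L_jz_j,z_j\rangle=C\|Kz\|^2 .$$
So, by \eqref{energy}, the sequence $\mathcal E=|a|+\Theta/\al+|z'|^2/\la$ satisfies $\|\mathcal E\|_1\le CE/c_1$. Using $|z'|\le\la+|z'|^2/\la$ in \eqref{zpoint}, we get
$$|z|\le C(\la+\mathcal E)+C_1\al^{-1}\sum_j\Re\big(\xi_u\overline{P_jz_j}\big).$$

Convolve this inequality with $\omega_S$. We have $\xi_u=L_jQ_j(u-f_u)$ and $\|Q_j(u-f_u)\|_\infty\le C\la$. By Lemma \ref{weights}D and \eqref{Qbound}, a term with $j\in S$ contributes at most $Cc_1\,\omega_S*|z|$, and a term with $j\notin S$ contributes at most $C\omega_{S\cup\{j\}}*|z|$. Fix $c_1$ so that the terms of the first kind are absorbed. Then
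$$\omega_S*|z|\le C\la+C\,\omega_S*\mathcal E+C\sum_{j\notin S}\omega_{S\cup\{j\}}*|z| .$$
Downward induction on $S$ gives $|z|\le C\la+C\sum_S\omega_S*\mathcal E$. Hence $|f|\le C_3\la+\mathcal E'$, where $\mathcal E'\ge0$ and $\|\mathcal E'\|_1\le CE$. Where $|f|>2C_3\la$ we have $|f|\le2\mathcal E'$, and the claim follows.
\end{proof}

\subsection{Instability caused by curvature}

In this subsection the constraints are more general. Each $R_i$ is the $p_i$-th power, $1\le p_i\le2$, of a lower semicontinuous seminorm with values in $[0,\infty]$. We assume that $R$ is finite on a dense set and that $(*)$ always has a minimizer. The minimizer is unique because $K$ is injective. We will use that
$$R(tf)\le t^2R(f)\quad(t\ge1),\qquad R(f\pm f')\le2R(f)+2R(f').$$
The next definition and the two lemmas after it apply to any injective $K$.

\begin{definition}
The pair $(K,R)$ is {\it unstable} if the following holds for every $u$ with $R(u)<\infty$, all $M,\Lambda\ge1$ and all $\delta>0$. Whenever $\al$ is small enough and $\al\le\al_i\le\Lambda\al$, there is $b\in\cH$ with
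$$\|b\|\le\delta,\qquad\|f^*_{\bal;K(u+b)}-u\|>M .$$
\end{definition}

\begin{lemma}\label{baire}
Suppose $(K,R)$ is unstable. For each admissible rule there is a residual set of $f_0\in\cH$ for which
$$\limsup_{\eps\to0}\|f^*_{\bal(\eps);Kf_0}\|=\infty .$$
\end{lemma}

\begin{proof}
Let $F_M$ be the set of $f_0$ with $\|f^*_{\bal(1/t);Kf_0}\|\le M$ for all integers $t\ge1$. Suppose that a sequence in $F_M$ converges to $f_0$. For fixed $t$, the corresponding minimizers have a weak cluster point of norm at most $M$. By weak lower semicontinuity this point is the minimizer for $f_0$. So $F_M$ is closed. By instability it has no interior. Baire's theorem shows that the complement of $F_1\cup F_2\cup\dots$ is a dense $G_\delta$ set.
\end{proof}

We do not need to compute any minimizer. The next lemma reduces instability to the construction of three test vectors.

\begin{lemma}\label{criterion}
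Let $1\le p<2$ and $C_*\ge1$. Suppose that for every $\delta'>0$ there is $B$ with the following property. For every $\zeta>0$ there are positive continuous functions $\kappa=\kappa(r)\to0$ and $\Omega=\Omega(r)\to\infty$ and, for all large real $r$, vectors $a,v,\psi\in\cH$ such that
\begin{itemize}
\item[(i)] $\|a-v\|\le\delta'$;
\item[(ii)] $\|\psi\|\le C_*$, $\ \|L\psi\|\le C_*\kappa$, $\ \langle a,L\psi\rangle\ge\kappa/4$;
\item[(iii)] $|\langle h,Lv\rangle|\le B\kappa\,(R(h)/\Omega)^{1/p}$ for all $h\in\cH$;
\item[(iv)] $R(a)\le\zeta\Omega$.
\end{itemize}
Then $(K,R)$ is unstable.
\end{lemma}

\begin{proof}
Given $u,M,\Lambda,\delta$, put $T=4C_*(M+2)$ and $\delta'=\delta/T$. Choose $A$ so that $2TBY\le AY^p+\frac14$ for all $Y\ge0$, and let $\zeta=(16\Lambda AT^2)^{-1}$. By continuity, every small $\al$ equals $A\kappa/\Omega$ for some large $r$. Write $J=\sum_i\al_iR_i$. By (iii),
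$$2T|\langle h,Lv\rangle|\le J(h)+\kappa/4\qquad(h\in\cH).$$

Let $b=T(a-v)$, $f=f^*_{\bal;K(u+b)}$ and $f_1=u+Ta$. Then $\|b\|\le\delta$ and $u+b=f_1-Tv$. Comparing the values of the functional at $f$ and $f_1$, we find, for large $r$,
\begin{align*}
\|K(f-f_1)\|^2&\le J(f_1)-J(f)-2T\langle f-f_1,Lv\rangle\le2J(f_1)+\kappa/2\\
&\le4\Lambda A\kappa\,\big(R(u)/\Omega+T^2\zeta\big)+\kappa/2\le\kappa .
\end{align*}
By (ii), $\|K\psi\|^2\le C_*^2\kappa$, so $|\langle f-f_1,L\psi\rangle|\le C_*\kappa$. Therefore
$$C_*\kappa\|f-u\|\ge\langle f-u,L\psi\rangle\ge T\kappa/4-C_*\kappa=C_*\kappa(M+1).$$
\end{proof}

We now construct the tubes. The ratio $\vartheta$ below is slightly less than the usual $1/2$. This keeps the overlap bounded on both sides of the compressed part.

\begin{lemma}\label{tubes}
Let $\eta>0$ and let $\nu\ge1$ be an integer. There are $2^\nu$ affine functions $l(s)=t_ls+l(0)$, with distinct slopes $t_l\in[0,1]$ and with $|l(0)|\le1$, whose strips $T_l=\{(s,y):|y-l(s)|\le2^{-\nu}\}$ have these properties.

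A) The part of $\bigcup_lT_l$ with $0\le s\le1$ has area at most $7/\nu$.

B) A point with $s\notin(-\eta,1+\eta)$ lies in at most $B_\eta=1+2e^{1/\eta}/\eta$ strips.
\end{lemma}

\begin{proof}
Let $\vartheta=\frac12\big(1+\frac1{\eta\nu}\big)^{-1}$ and take the functions
$$l(s)=\sum_{i=1}^\nu\iota_i\,\vartheta^i\,(s-i/\nu),\qquad\iota\in\{0,1\}^\nu.$$
The slopes are distinct because $\vartheta<\frac12$.

A) Let $(j-1)/\nu\le s\le j/\nu$. The terms with $i>j$ are nonpositive, and the sum of their absolute values is at most $\sum_{i>j}2^{-i}(i-j+1)/\nu\le3\cdot2^{-j}/\nu$. So the slice at $s$ is covered by $2^j$ intervals of length $3\cdot2^{-j}/\nu+2^{1-\nu}$. Integration in $s$ gives the bound.

B) The numbers $c_i=\vartheta^i|s-i/\nu|$ satisfy $c_{i+1}\le c_i/2$, since $|s-i/\nu|\ge\eta$. If the digits of $l$ and $l'$ first differ at $i$, then
$$|l(s)-l'(s)|\ge c_i-\sum_{j>i}c_j\ge c_\nu\ge\eta e^{-1/\eta}2^{-\nu}.$$
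At most $B_\eta$ such values fit in an interval of length $2^{1-\nu}$.
\end{proof}

We need to know the penalty only near one frequency.

\begin{definition}
The penalty $R$ has {\it type $p$ at $\theta_0$} if there is a real even function $\rho$ on $G$, with finite absolute moments of all orders and with $\hat\rho=1$ near $\theta_0$, such that for $f\in\cH$
$$\|\rho*f\|_p^p\le CR(f),\qquad\text{and}\qquad R(\rho*f)\le C\|f\|_p^p\quad\text{if }\|f\|_\infty\le1 .$$
\end{definition}

The constraints \eqref{pixel} have type $p$ at every frequency, with $\rho$ the unit mass at $0$.

\begin{proposition}\label{curved}
Let $k$ be a filter on $\BZ^d$ or $\BR^d$. Suppose that near $\theta_0\in Z$ the set $Z$ is a smooth submanifold and $|\hat k|\asymp\dist(\cdot,Z)^m$ for an integer $m\ge1$. Suppose that the second fundamental form of $Z$ is nonzero at $\theta_0$, and that $R$ has type $p\in[1,2)$ at $\theta_0$. Then $(K,R)$ is unstable.
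\end{proposition}

\begin{proof}
The hypotheses persist when $\theta_0$ moves slightly along $Z$. So we may assume that $2\theta_0\ne0$ in the dual group.

\paragraph{Step 1: one wave packet.}
For $\theta\in Z$ near $\theta_0$, the Taylor series of $\ell$ at $\theta$ begins with a homogeneous polynomial $H_\theta$ of degree $2m$, and $H_\theta\asymp\dist(\cdot,T_\theta Z)^{2m}$. If $e\in T_\theta Z$, then $H_\theta$ is bounded, and hence constant, on each line parallel to $e$. It follows that $H_\theta(-i\nabla)$ commutes with multiplication by smooth functions of $e\cdot x$.

Let $F\in C_c^\infty(\BR^d)$ be real and $1\le q\le\infty$. As $r\to\infty$,
\begin{equation}\label{packet}
r^{2m}L\big[F(x/r)\cos(\theta\cdot x)\big]=\big(H_\theta(-i\nabla)F\big)(x/r)\cos(\theta\cdot x)+O(r^{d/q-1})
\end{equation}
in $L^q(G)$. To see this, expand $F((x-y)/r)$ to order $2m$ in $y$ inside the convolution. The polynomial terms produce the derivatives of $\ell$ at $\pm\theta$. The remainder has $L^q$ norm in $x$ at most $C|y/r|^{2m+1}r^{d/q}$, and the kernel of $L$ has finite moments. The same formula holds for the operator $\rho*L$, whose symbol equals $\ell$ near $\pm\theta_0$.

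\paragraph{Step 2: packets on the tubes.}
Take a smooth curve $\theta(t)$ in $Z$ with $\theta(0)=\theta_0$, $\theta'(0)\ne0$ and $\theta''(0)\notin T_{\theta_0}Z$. Complete $e_1=-\theta''(0)$ and $e_2=\theta'(0)$ to a basis $e_1,\dots,e_d$. Then $H_{\theta_0}(e_1)>0$. For small $\sigma>0$ introduce the coordinates
$$s=e_1\cdot x,\qquad y=\sigma^{-1}e_2\cdot x,\qquad z=\sigma^{1/2}(e_3\cdot x,\dots,e_d\cdot x),$$
and define $V_0$ by $dx=V_0\,ds\,dy\,dz$. Fix $\eta\in(0,\frac14)$ and $\nu$. For each $l$ of Lemma \ref{tubes} put
$$\theta_l=\theta(\sigma t_l),\qquad Y_l(x)=\sigma^{-1}\theta'(\sigma t_l)\cdot x-l(0).$$
Since $\theta'(\sigma t)=e_2-\sigma te_1+O(\sigma^2)$,
\begin{equation}\label{Y}
Y_l=y-l(s)+O\big(\sigma^{1/2}|(s,y,z)|\big).
\end{equation}

Fix real $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\int\chi^2=2$, and $\chi_0\in C_c^\infty((0,1)^{d-2})$ with $\int\chi_0^2=1$. If $d=2$, omit $z$ and $\chi_0$. For real $\phi\in C_c^\infty(\BR)$ define
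$$F_{l,\phi}(x)=\phi(s)\chi(2^\nu Y_l)\chi_0(z),\qquad U\phi(x)=\sum_lF_{l,\phi}(x/r)\cos(\theta_l\cdot x).$$
By \eqref{Y}, for small $\sigma$ we have $(s,y)\in T_l$ on the support of $F_{l,\phi}$. Put
$$V=V_0r^d,\qquad\kappa=H_{\theta_0}(e_1)r^{-2m},\qquad\tilde\phi=(-1)^m\phi^{(2m)}.$$
We claim that
\begin{gather}
V^{-1}\langle U\phi,U\phi_*\rangle=\int\phi\phi_*+o(1),\label{U1}\\
V^{-1/q}\|\kappa^{-1}LU\phi-U\tilde\phi\|_q=o(1)\qquad(1\le q\le\infty),\label{U2}
\end{gather}
and that \eqref{U2} also holds with $\rho*L$ in place of $L$. Here $\eta$, $\nu$ and the profiles $\phi,\phi_*$ are fixed, and $o(1)$ is a quantity with $\lim_{\sigma\to0}\limsup_{r\to\infty}|o(1)|=0$.

For small $\sigma$ the frequencies $\pm\theta_l$ are all distinct. So the oscillating terms in \eqref{U1} disappear as $r\to\infty$, by the Riemann--Lebesgue lemma on $\BR^d$ and by Poisson summation on $\BZ^d$. By \eqref{Y}, each of the $2^\nu$ remaining terms tends to $2^{-\nu}\int\phi\phi_*$. This proves \eqref{U1}.

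The vector $\theta'(\sigma t_l)$ is tangent to $Z$ at $\theta_l$. By Step 1,
\begin{align*}
H_{\theta_l}(-i\nabla)F_{l,\phi}&=\chi(2^\nu Y_l)\,H_{\theta_l}(-i\nabla)[\phi(s)\chi_0(z)]\\
&=H_{\theta_0}(e_1)F_{l,\tilde\phi}+O(\sigma^{1/2}).
\end{align*}
The error is uniform and is supported in a fixed bounded set of $(s,y,z)$. Together with \eqref{packet}, this proves \eqref{U2}.

\paragraph{Step 3: the test vectors.}
Choose three smooth compactly supported profiles:
\begin{itemize}
\item $0\le\phi_1\le1$, supported in $(0,1)$ and equal to $1$ on $[\eta,1-\eta]$;
\item $0\le\phi_2\le1$, supported in $(-2\eta,1+2\eta)$ and equal to $1$ on $[-\eta,1+\eta]$;
\item $\phi_3$, independent of $\eta$, with $\tilde\phi_3=1$ on $[0,1]$.
\end{itemize}
Put
$$a=V^{-1/2}\rho*U\phi_1,\quad v=V^{-1/2}\rho*U\phi_2,\quad\psi=V^{-1/2}U\phi_3,\quad\Omega=V^{1-p/2}.$$
Given $\eta$ and $\nu$, we fix $\sigma$ small and let $r$ be large.

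By \eqref{U1}, $\|a-v\|\le C\eta^{1/2}$. This gives (i) of Lemma \ref{criterion} for small $\eta$. Since $\int\phi_1\tilde\phi_3>\frac12$, formulas \eqref{U1} and \eqref{U2} give (ii) with $C_*=1+\|\phi_3\|+\|\tilde\phi_3\|$.

The function $\tilde\phi_2$ vanishes on $(-\eta,1+\eta)$. By Lemma \ref{tubes}B, $U\tilde\phi_2$ is bounded by $CB_\eta\|\tilde\phi_2\|_\infty$, and its support has measure at most $CV$. By \eqref{U2}, $\|LU\phi_2\|_{p'}\le C_\eta\kappa V^{1/p'}$, with $C_\eta$ independent of $\nu$. Hence
$$|\langle h,Lv\rangle|\le V^{-1/2}\|\rho*h\|_p\|LU\phi_2\|_{p'}\le B\kappa\,V^{1/2-1/p}R(h)^{1/p},$$
with $B$ independent of $\nu$. This is (iii).

By Lemma \ref{tubes}A, the support of $U\phi_1$ has measure at most $8V/\nu$ for large $r$. On $\BZ^d$ this is a count of lattice points in a dilate of a finite union of parallelepipeds. Also $\|V^{-1/2}U\phi_1\|_\infty\le1$ for large $r$. H\"older's inequality and \eqref{U1} now give
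$$R(a)\le C\|V^{-1/2}U\phi_1\|_p^p\le C\nu^{p/2-1}\Omega .$$
Since $p<2$, this is (iv) for large $\nu$. Lemma \ref{criterion} applies.
\end{proof}

\subsection{The regularization theorem}

\begin{theorem}\label{main}
Let $k$ be a regular filter on $\BZ^d$, let the constraints be as in \eqref{pixel}, and let $\bal(\eps)$ be an admissible rule.

A) If $Z$ is flat, then for every $f_0\in\ell^2(\BZ^d)$
$$\lim_{\eps\to0}\ \sup_{\|g-Kf_0\|\le\eps}\|f^*_{\bal(\eps);g}-f_0\|=0 .$$

B) If $Z$ is not flat, then for a residual set of $f_0\in\ell^2(\BZ^d)$
$$\limsup_{\eps\to0}\|f^*_{\bal(\eps);Kf_0}\|=\infty .$$
\end{theorem}

\begin{proof}
Part B follows from Proposition \ref{curved} and Lemma \ref{baire}.

For A, take $\eps_t\to0$ and $g_t$ with $\|g_t-Kf_0\|\le\eps_t$. Put $f_t=f^*_{\bal(\eps_t);g_t}$ and $h_t=f_t-f_0$. We must show that $\|h_t\|\to0$. Comparison with a finitely supported $v$ gives $\limsup_t\|Kf_t-g_t\|\le\|K(v-f_0)\|$. Such $v$ are dense, so $\|Kh_t\|\to0$. If $Z$ is empty, then $K$ is invertible and we are done.

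Otherwise we use Proposition \ref{level}, with constants that may now depend on $f_0$ and on the rule. With $\la=1$ it shows that $\|h_t\|_\infty\le C$. For $0<\la\le1$ it gives
$$\#\{x:|h_t(x)|>(C_2+1)\la\}\le D(\la):=C\la^{-p}\Big(1+\sum_{|f_0(x)|>\la}|f_0(x)|^p\Big).$$
Because $p<2$,
$$\int_0^1\la D(\la)\,d\la\le\frac{C}{2-p}\,(1+\|f_0\|^2)<\infty .$$
So the integrands in
\begin{equation}\label{layer}
\|h_t\|^2=2\int_0^\infty\la\;\#\{x:|h_t(x)|>\la\}\,d\la
\end{equation}
have a common integrable majorant. In particular $\|h_t\|$ is bounded. With normalized measure on $\BT^d$, we have for every $\delta>0$
$$\|h_t\|_\infty\le\int_{\BT^d}|\hat h_t|\le\delta^{-1}\|Kh_t\|+\big|\{|\hat k|<\delta\}\big|^{1/2}\|h_t\| .$$
Letting $t\to\infty$ and then $\delta\to0$, we get $\|h_t\|_\infty\to0$. The integrands in \eqref{layer} therefore tend to $0$ pointwise, and dominated convergence completes the proof.
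\end{proof}

\section{Outcomes for deblurring problems}

\subsection{Motion blur, averaging and out-of-focus blur}

A nonzero finitely supported filter on $\BZ$ has finitely many zeros, each of finite order. If such a filter is placed on a lattice line in $\BZ^d$, as in motion blur, its zero set consists of parallel translates of a subtorus. In both cases Theorem \ref{main}A gives \eqref{reg} for all $f_0$.

The five-point mean on $\BZ^2$ has $5\hat k=1+2\cos\theta_1+2\cos\theta_2$. Zero is a regular value of this function. The zero set is a closed curve inside the open square $(0,2\pi)^2$, so it is not flat, and Theorem \ref{main}B applies. The filters with $\hat k=\cos\theta_1+t\cos\theta_2$, $|t|<1$, are all regular, and $Z$ is flat only for $t=0$. Thus an arbitrarily small change of the filter can destroy the regularization property.

For images in two continuous variables we consider the total variation and the wavelet constraints
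\begin{equation}\label{wavelet}
\sum_\ga2^{\sigma p|\ga|}|\langle f,\Psi_\ga\rangle|^p\asymp\|f\|^p_{B^\beta_{p,p}},\qquad\sigma\ge0,\quad\beta=\sigma+\frac2p-1 .
\end{equation}
Here $|\ga|\ge0$ is the scale, and the orthonormal wavelet basis $(\Psi_\ga)$ is assumed regular enough for this standard norm equivalence to hold \cite{Me}.

\begin{corollary}
Let $K$ be averaging over unit discs on $L^2(\BR^2)$. Let $R$ be the total variation, or a finite sum of constraints \eqref{wavelet}, possibly in different wavelet bases, whose smallest exponent is less than $2$. Then $(K,R)$ is unstable. For each admissible rule, \eqref{reg} fails for a residual set of $f_0$.
\end{corollary}

\begin{proof}
These penalties are coercive on $L^2(\BR^2)$, so minimizers exist. The function $\hat k(\theta)=2J_1(|\theta|)/|\theta|$ has simple zeros on circles. Let $\theta_0$ lie on one of them. Take a real even $\rho$ with $\hat\rho\in C_c^\infty(\BR^2\setminus\{0\})$ and $\hat\rho=1$ near $\theta_0$.

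Convolution with $\rho$ maps $B^\beta_{q,q}$ to $L^q$, and $L^q$ to $B^\beta_{q,q}$. Also $\|f\|_q^q\le\|f\|_p^p$ if $q\ge p$ and $|f|\le1$. So the sum of wavelet constraints has type $\min_ip_i$ at $\theta_0$. The total variation has type $1$, because $\nabla\rho$ is integrable and $\rho$ is the divergence of a Schwartz vector field. Now apply Proposition \ref{curved} and Lemma \ref{baire}.
\end{proof}

\subsection{Gaussian blur on a bounded domain}

A Gaussian transfer function has no zeros. It decays so quickly, however, that for small $\al$ the data term acts like a sharp cutoff to a disc of frequencies. The boundary of this disc takes the place of $Z$.

Let $\Pi_r$ be the projection onto the frequencies $|\theta|\le r$. We need the following form of Fefferman's construction \cite{Fe}.

\begin{lemma}\label{disc}
Let $1\le p<2$ and $\zeta>0$. There are real Schwartz functions $a,v$ on $\BR^2$, with spectrum in $\frac12\le|\theta|\le2$, such that $\|a\|=1$ and
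$$\|\Pi_1a\|<\zeta,\qquad\|(I-\Pi_1)(a-v)\|<\zeta,\qquad(1+\|a\|_p)\|v\|_{p'}<\zeta .$$
\end{lemma}

\begin{proof}
Let $\pi_\pm$ be the projections of $L^2(\BR)$ onto positive and negative frequencies. By modulating a bump function, choose a complex $\phi_1\in C_c^\infty(0,1)$ with $\|\phi_1\|=1$ and $\|\pi_-\phi_1\|<\zeta$. A Hardy space function that vanishes on an interval is zero. So $\pi_+C_c^\infty(2,3)$ is dense in the range of $\pi_+$, and there is $\phi_2\in C_c^\infty(2,3)$ with $\|\pi_+(\phi_1-\phi_2)\|<\zeta$.

Take the strips of Lemma \ref{tubes} with $\eta=1$, and $\chi$ as in the proof of Proposition \ref{curved}. Fix a real even Schwartz function $\rho_0$ with spectrum in $\frac12\le|\theta|\le2$ and with $\hat\rho_0=1$ near the unit circle. Put $\theta_l=(1,t_l)/(1+t_l^2)^{1/2}$ and
$$F_{l,\phi}(s,y)=\phi(s)\chi\big(2^\nu(y-l(s))\big),\qquad U\phi=r^{-1}\rho_0*\Re\sum_lF_{l,\phi}(x/r)e^{i\theta_l\cdot x}.$$
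Then $|\hat F_{l,\phi}(\xi)|=|\hat\phi(\xi_1+t_l\xi_2)|\,2^{-\nu}|\hat\chi(2^{-\nu}\xi_2)|$. As $r\to\infty$, the sets $\{\xi:|\theta_l+\xi/r|\le1\}$ increase, up to a null set, to the half-plane $\xi_1+t_l\xi_2<0$. The points $\pm\theta_l$ are distinct. Plancherel's theorem and dominated convergence give
$$\|\Pi_1U\phi\|\to\|\pi_-\phi\|,\qquad\|(I-\Pi_1)U\phi\|\to\|\pi_+\phi\| .$$
Parts A and B of Lemma \ref{tubes}, with H\"older's inequality, give for large $r$
$$\|U\phi_1\|_p\le C(r^2/\nu)^{1/p-1/2},\qquad\|U\phi_2\|_{p'}\le C\|\phi_2\|_\infty\,(r^2)^{1/2-1/p},$$
with $C$ independent of $\nu$. Take $\nu$ large and then $r$ large, and put $a=U\phi_1/\|U\phi_1\|$ and $v=U\phi_2/\|U\phi_1\|$.
\end{proof}

\begin{theorem}\label{gauss}
Let $\cH=L^2(\BR^2/\BZ^2)$, and let $K$ multiply the Fourier coefficient at $\theta\in2\pi\BZ^2$ by $\ell(|\theta|)^{1/2}$. Suppose that $\ell$ is positive, continuous and nonincreasing on $[0,\infty)$, and that
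$$\lim_{r\to\infty}\ell(\la r)/\ell(r)=0\qquad\text{for every }\la>1 .$$
Let $R$ be the total variation, or a periodic wavelet constraint \eqref{wavelet} with $1\le p<2$. Then $(K,R)$ is unstable. For each admissible rule, \eqref{reg} fails for a residual set of $f_0$.
\end{theorem}

\begin{proof}
For the total variation put $p=\beta=1$ and $\sigma=0$. Minimizers exist in this case by the Poincar\'e inequality, since $\ell(0)>0$. Let $\rho_r$ have the symbol $\hat\rho(\theta/r)$, where $\hat\rho\in C_c^\infty(\BR^2\setminus\{0\})$ is real, even and equal to $1$ on $\frac12\le|\theta|\le2$. For both penalties and $r\ge1$,
\begin{equation}\label{bern}
r^{\beta p}\|\rho_r*f\|_p^p\le CR(f),\qquad R(\rho_r*f)\le Cr^{\beta p}\|f\|_p^p .
\end{equation}

Let $u,M,\delta$ be given and put $T=M+1$. Constants may depend on $u$ and $M$, but not on $\zeta$ or $r$. Take $a,v$ from Lemma \ref{disc} with $\zeta<\delta/T$, and choose $\la>1$ with $\|\Pi_\la a\|<\zeta$. Let $a_r$ and $v_r$ be the periodizations of $ra(rx)$ and $rv(rx)$. As $r\to\infty$, we have $r^{2/q-1}\|a_r\|_q\to\|a\|_q$ for $1\le q\le\infty$, and the same for $v$. By convergence of Riemann sums, for large $r$
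$$\|\Pi_{\la r}a_r\|<\zeta,\qquad\|(I-\Pi_r)(a_r-v_r)\|<\zeta .$$
Put $\Omega=r^{\sigma p}$. Since $\rho_r*a_r=a_r$ and $\rho_r*v_r=v_r$, \eqref{bern} gives for large $r$
\begin{equation}\label{ar}
R(a_r)\le C\Omega\|a\|_p^p,\qquad|\langle h,v_r\rangle|\le C\|v\|_{p'}(R(h)/\Omega)^{1/p}\quad(h\in\cH).
\end{equation}

Every small $\al$ equals $\ell(\sqrt\la\,r)/\Omega$ for some large $r$. Let
$$b=T\,\Pi_{\la r}a_r,\qquad f_0=u+b,\qquad f_1=u+Ta_r,\qquad f=f^*_{\al;Kf_0}.$$
Then $\|b\|\le\delta$ and $\|K(f_1-f_0)\|^2\le C\ell(\la r)\le C\al\Omega$. As $\Omega\ge1$, comparison with $f_1$ gives
$$\|K(f-f_0)\|^2+\al R(f)\le C\al\Omega(1+\|a\|_p)^p .$$
Put $h=f-f_1$. Then $R(h)\le C\Omega(1+\|a\|_p)^p$, so $|\langle h,v_r\rangle|\le C\zeta$ by \eqref{ar}. Also
$$\|\Pi_rh\|^2=\|\Pi_r(f-f_0)\|^2\le C(1+\|a\|_p)^p\,\frac{\ell(\sqrt\la\,r)}{\ell(r)}\longrightarrow0 .$$

Suppose that $\|f-u\|\le M$. Then $\|h\|\le C$, and
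$$|\langle h,a_r\rangle|\le|\langle h,v_r\rangle|+\|\Pi_rh\|\,\|a_r-v_r\|+\zeta\|h\|\le C\zeta+o(1).$$
But $h=(f-u)-Ta_r$, so $|\langle h,a_r\rangle|\ge T-M-o(1)=1-o(1)$. If $\zeta$ is small, this is impossible for all large $r$. So $(K,R)$ is unstable, and Lemma \ref{baire} applies.
\end{proof}

The theorem covers the transfer functions $\exp(-t|\theta|^s)$ for all $t,s>0$, and in particular the backward heat equation. With a quadratic Sobolev penalty the map $f_0\mapsto f^*_{\al;Kf_0}$ is a Fourier multiplier with values in $[0,1]$. So the instability comes from the exponent $p<2$.

\subsection{Mixed multi-constraints}

For a finite filter on $\BZ$, every $\ell^p$ constraint with $1\le p\le2$ gives a regularization on all of $\ell^2$. So does any finite sum of such constraints. This follows from Theorem \ref{main}A, and from the classical theory when all exponents equal $2$. It is no longer true when the exponents are assigned to different parts of the index set.

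\begin{theorem}
Let $k\ne0$ be a finitely supported filter on $\BZ$ with $Z\ne\emptyset$, and let $1\le p_1<p_2\le2$. Put
$$\Gamma_2=\BZ\cap\bigcup_{j\ge1}\big[(2j)^2,(2j+1)^2\big),\qquad\Gamma_1=\BZ\setminus\Gamma_2,\qquad R_i(f)=\sum_{x\in\Gamma_i}|f(x)|^{p_i}.$$
Then $(K,R)$ is unstable. For each admissible rule, \eqref{reg} fails for a residual set of $f_0$.
\end{theorem}

\begin{proof}
Let $\theta_0$ be a zero of $\hat k$, of order $m$. For large $r$ put $x_r=(2\lfloor r/4\rfloor)^2$. The block of $\Gamma_2$ that starts at $x_r$ has length $r+O(1)$, and so do the two blocks of $\Gamma_1$ next to it. Define
$$U\phi(x)=\phi\big((x-x_r)/r\big)\cos\big(\theta_0(x-x_r)\big),\qquad\kappa=\frac{\ell^{(2m)}(\theta_0)}{(2m)!}\,r^{-2m}.$$
Let $V=r$ if $\theta_0\in\pi\BZ$, and $V=r/2$ otherwise. Poisson summation and \eqref{packet} give \eqref{U1} and \eqref{U2} as $r\to\infty$. Define $a,v,\psi,\Omega$ as in Step 3 of the proof of Proposition \ref{curved}, with $p=p_1$ and with $\rho$ the unit mass at $0$. Conditions (i) and (ii) of Lemma \ref{criterion} follow as before.

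The operator $L$ has a finitely supported kernel and annihilates $\cos(\theta_0(x-x_r))$. So $Lv$ is supported within a bounded distance of
$$x_r+r\big([-2\eta,-\eta]\cup[1+\eta,1+2\eta]\big),$$
and hence in $\Gamma_1$ for large $r$. H\"older's inequality and \eqref{U2} give (iii). Finally, $a$ is supported in $\Gamma_2$ for large $r$, so $R(a)\le CV^{1-p_2/2}=o(\Omega)$. This is (iv), and Lemmas \ref{criterion} and \ref{baire} apply.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CP} L. A. Caffarelli, I. Peral, On $W^{1,p}$ estimates for elliptic equations in divergence form, Comm. Pure Appl. Math. 51 (1998), 1--21.

\bibitem{CHY} D.-H. Chen, B. Hofmann, I. Yousept, Oversmoothing Tikhonov regularization in Banach spaces, arXiv:2008.07681.

\bibitem{DDD} I. Daubechies, M. Defrise, C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, Comm. Pure Appl. Math. 57 (2004), 1413--1457.

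\bibitem{DT} I. Daubechies, G. Teschke, Variational image restoration by means of wavelets: simultaneous decomposition, deblurring, and denoising, Appl. Comput. Harmon. Anal. 19 (2005), 1--16.

\bibitem{Fe} C. Fefferman, The multiplier problem for the ball, Ann. of Math. 94 (1971), 330--336.

\bibitem{GH} D. Gerth, B. Hofmann, Oversmoothing regularization with $\ell^1$-penalty term, AIMS Math. 4 (2019), 1223--1247.

\bibitem{Iw} T. Iwaniec, Projections onto gradient fields and $L^p$-estimates for degenerated elliptic operators, Studia Math. 75 (1983), 293--312.

\bibitem{Ke} U. Keich, On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\BR^2$, Bull. London Math. Soc. 31 (1999), 213--221.

\bibitem{KT} C. E. Kenig, P. A. Tomas, $L^p$ behavior of certain second order partial differential operators, Trans. Amer. Math. Soc. 262 (1980), 521--531.

\bibitem{Kh} S. Khoramian, An iterative thresholding algorithm for linear inverse problems with mixed multi-constraints and its applications, arXiv:1912.09285.

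\bibitem{Me} Y. Meyer, Wavelets and Operators, Cambridge University Press, 1992.

\bibitem{MH1} P. Miller, T. Hohage, Maximal spaces for approximation rates in $\ell^1$-regularization, arXiv:2005.14674.

\bibitem{MH2} P. Miller, T. Hohage, Convergence rates for oversmoothing Banach space regularization, arXiv:2203.02339.

\bibitem{Na} F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, Applicable Anal. 18 (1984), 29--37.

\bibitem{PH} R. Plato, B. Hofmann, Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces, arXiv:2510.16821.

\end{thebibliography}

\end{document}
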